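# The Finite-State Limit of Memory-Limited Partially Observable Stochastic Control with Fast Memory and Sampled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-limited partially observable stochastic control (ML-POSC) asks how a controller should use a continuous memory that is finite-dimensional, noisy and costly to drive. The problem is nonconvex, and its known optimality conditions are in general only necessary. We determine its globally optimal cost in the limit where the memory relaxes much faster than the state. The system is nonlinear with bounded Lipschitz coefficients, is controlled through its drift, and is observed at finitely many sampling times. The memory has a linear leak, isotropic noise, a quadratic control cost and dimension at least two. The limit is the optimal cost of a deterministic finite-state controller that pays a price for the distribution of its states. This price is the least weighted sum of Dirichlet eigenvalues over partitions of Gaussian space. We determine it up to universal constants in every dimension. When the dimension is at least the number of states and the entropy is large, it equals half the Shannon entropy to leading order. The same price, multiplied by $\log T$, solves a linear-quadratic-Gaussian problem with one observation and a long delay $T$.

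## I. INTRODUCTION

A cell or a small device often has to act on a measurement long after taking it. In the meantime, the measurement is held in a physical variable that fluctuates and relaxes quickly, and that stays in place only under continual effort. How such a variable should be used is a basic question in both engineering and biology.

Memory-limited partially observable stochastic control (ML-POSC), introduced by Tottori and Kobayashi [1], turns this question into an optimal control problem. It replaces the posterior probability of the conventional theory by a controlled diffusion whose dimension, noise and cost are part of the model. Optimal controls satisfy a Fokker-Planck (FP) equation coupled to a Hamilton-Jacobi-Bellman (HJB) equation [1], [2]. This system has been used to find transitions between strategies with and without memory [3].

However, the theory leaves three questions unanswered. First, the HJB-FP system is in general only a necessary condition [2], so it does not identify the global optimum. Second, it gives no formula for how much a memory of given dimension, noise and cost can hold. Third, limited memory has two other standard descriptions: finite-state controllers, which restrict the number of states [4]–[6], and information-theoretic controllers, which pay for information [7]. Finite-state controllers are closely related to the idea of ML-POSC [1], but we know of no theorem that derives them from it.

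In this work, we answer these questions when the memory is much faster than the state and the observations arrive at sampling times. Under the assumptions of Sec. III, and for every memory dimension $d\ge2$, the optimal cost of ML-POSC converges to

$$\inf_{\text{finite-state controllers}}\Big\{\text{control objective}+\beta\int_0^T\Lambda_d(\text{law of the controller state at time }t)\,dt\Big\}.$$

Here $\beta$ is proportional to the product of the memory noise and the memory cost. The price $\Lambda_d(p)$ is the infimum of $\sum_jp_j\lambda(\Omega_j)$ over disjoint cells $\Omega_j\subset\mathbb R^d$, where $\lambda$ is the principal Dirichlet eigenvalue of the uncontrolled memory. No discreteness is imposed on the memory. Nevertheless, away from the sampling times, the number of states needed is bounded independently of the accuracy.

We then analyze the price. For $N$ equally likely states it grows like $N^{1/d}$ in fixed dimension, and like $\frac12\log N$ when $d\ge N$. An entropy penalty is thus the high-dimensional form of the physical memory cost.

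Finally, we consider the integrating memory of the linear-quadratic-Gaussian (LQG) problem of [1]. With one observation and a long delay $T$, the optimal trade-off is given by a quantizer whose storage costs $\Lambda_d(p)\log T$ to leading order.

Several ingredients are known. Discrete attractors can protect a working memory against diffusion [8], and the costs of erasing and holding one bit are studied in [9], [10]. Confining a diffusion to one prescribed domain costs its principal eigenvalue [11], [12], and our upper bound uses this construction. Sums of Dirichlet eigenvalues are a classical subject in shape optimization [13]. The main new step is the converse: no time-dependent nonlinear memory does better than a partition, even in a closed loop and even when errors are tolerated.

The paper proceeds as follows. Sec. II recalls ML-POSC. Sec. III formulates the fast-memory problem and the finite-state problem. Sec. IV states the limit theorem. Sec. V evaluates the price. Sec. VI treats the LQG problem, and Sec. VII concludes.

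## II. REVIEW OF MEMORY-LIMITED PARTIALLY OBSERVABLE STOCHASTIC CONTROL

This section recalls the framework of [1]. The state $x_t$, the observation $y_t$ and the memory $z_t\in\mathbb R^d$ obey

$$dx_t=b\,dt+\sigma\,d\omega_t,\qquad dy_t=h\,dt+d\nu_t,\qquad dz_t=c\,dt+\kappa\,dy_t+\eta\,d\xi_t,$$

where $\omega,\nu,\xi$ are independent standard Wiener processes. The state control $u_t=u(t,z_t)$ enters the first equation, and the memory control $v_t=v(t,z_t)$ enters the third. They are chosen to minimize the expectation of a running cost $f$ and a terminal cost $g$.

An optimal pair minimizes $\mathbb E_{p_t(x|z)}[f+\mathcal Lw]$ at each $(t,z)$. Here $\mathcal L$ is the generator of $(x_t,z_t)$, $p$ solves the FP equation, and $w$ solves the HJB equation [1], [2]. We do not solve this system. We use only the dissipation of a forward and a backward equation, which holds for every controller and therefore gives a global bound.

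## III. STOCHASTIC CONTROL WITH FAST MEMORY

This section introduces the two problems to be compared.

### A. Problem formulation

Fix times $0=t_0<t_1<\dots<t_n<t_{n+1}=T$, and let $\epsilon>0$ be the time constant of the memory. The sensor is as fast as the memory, but it is active only in the windows $\mathcal W=\bigcup_{k=1}^n[t_k,t_k+\epsilon]$:

$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t)\,d\omega_t, \tag{1}$$

$$dy_t=\epsilon^{-1/2}\,1_{\mathcal W}(t)\,h(x_t)\,dt+d\nu_t, \tag{2}$$

$$dz_t=\epsilon^{-1}(v_t-z_t)\,dt+\epsilon^{-1/2}(\kappa\,dy_t+\eta\,d\xi_t). \tag{3}$$

The objective function is

$$J_\epsilon[u,v]=\mathbb E\Big[\int_0^T\Big(f(t,x_t,u_t)+\frac\beta4|v_t|^2\Big)dt+g(x_T)\Big],\qquad \beta>0. \tag{4}$$

We make the following assumptions.

* **(A1)** The state control takes values in a compact metric space $U$. The functions $b,\sigma,h,f,g$ are bounded and Lipschitz.
* **(A2)** The matrices $\kappa,\eta$ are constant and $\kappa\kappa^T+\eta\eta^T=2I$. The initial memory $z_0$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, and $y_0=0$. The variables $x_0,z_0$ and the Wiener processes are independent.

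Let $J_\epsilon^*$ be the infimum of (4) over all Borel functions $u(t,z)$ and $v(t,z)$, with $v$ of at most linear growth in $z$.

Apart from isotropy, the noise condition in (A2) is a normalization. A memory with total noise $2DI$, initial covariance $DI$ and cost $M|v|^2$ reduces to this model by rescaling $z$, with $\beta=4MD$.

### B. Finite-state problem

For a nonempty open set $\Omega\subset\mathbb R^d$, let

$$\lambda(\Omega)=\inf\Big\{\int|\nabla\psi|^2d\gamma:\ \psi\in C_c^\infty(\Omega),\ \int\psi^2d\gamma=1\Big\}.$$

This is the principal Dirichlet eigenvalue of $-\mathcal A$, where $\mathcal A=\nabla^2-z\cdot\nabla$. For $p\in[0,1]^N$, define the *price*

$$\Lambda_d(p)=\inf\Big\{\sum_{j=1}^Np_j\lambda(\Omega_j):\ \Omega_1,\dots,\Omega_N\subset\mathbb R^d\text{ open, nonempty, disjoint}\Big\}. \tag{5}$$

By exhaustion, the cells may be taken to be bounded smooth connected domains with disjoint closures. Such cells leave room for further cells, so zero entries of $p$ can be dropped.

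As an infimum of nonnegative linear functions, $\Lambda_d$ is concave, homogeneous, nondecreasing and upper semicontinuous. It is also lower semicontinuous, because for each $\rho>0$ every $p'$ close to $p$ satisfies $p'\ge(1-\rho)p$. Hence it is uniformly continuous on $[0,1]^N$.

A *finite-state controller* drives (1) using the samples

$$Y_k=\kappa h(x_{t_k})+\sqrt2\,\nu_k,\qquad k=1,\dots,n, \tag{6}$$

where the $\nu_k$ are independent standard Gaussian vectors. It has a finite grid $0=s_0<\dots<s_\ell=T$ containing the $t_k$. On the block $[s_i,s_{i+1})$ it is in a state $m_i$ from a finite set and applies the control $\pi_i(m_i)\in U$. The initial state is fixed. The update is $m_i=\phi_i(m_{i-1},Y_k)$ if $s_i=t_k$, and $m_i=\phi_i(m_{i-1})$ otherwise, where the $\phi_i$ are Borel maps. With $\delta_i=s_{i+1}-s_i$, its cost is

$$J_{\rm FS}=\mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]+\beta\sum_{i=0}^{\ell-1}\delta_i\,\Lambda_d(\operatorname{law}m_i). \tag{7}$$

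Let $J_{\rm FS}^*$ be the infimum of (7) over all grids, state sets and maps. By concavity of $\Lambda_d$, an independent random initial state does not lower this infimum.

## IV. FINITE-STATE LIMIT

This section shows that the two problems have the same value in the limit.

### A. Cost of storing a decision

Outside the windows, and in the time $s=t/\epsilon$, the memory obeys

$$d\zeta_s=\big(v(s,\zeta_s)-\zeta_s\big)ds+\sqrt2\,dW_s. \tag{8}$$

Suppose that a decision is read from this memory at the end of a long interval. The next theorem shows that it can be generated exactly by a random choice among earlier quantizers, whose average price is covered by the effort spent.

**Theorem 1.** *Fix $d,N\ge1$ and $C>0$. There is a function $e(S)\to0$ as $S\to\infty$, depending only on $d,N,C$, with the following property. Let $\zeta$ solve (8) on $[0,S]$, $S\ge4$, with $v$ smooth and compactly supported. Assume that*

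$$\mathrm{KL}(\operatorname{law}\zeta_0\,\|\,\gamma)\le CS,\qquad \bar c:=\frac1{4S}\,\mathbb E\int_0^S|v(s,\zeta_s)|^2ds\le C.$$

*Let $K(j|z)$ be any stochastic kernel from $\mathbb R^d$ to $\{1,\dots,N\}$. Then there are a time $s\in(0,S)$ and maps $c_\theta:\mathbb R^d\to\{1,\dots,N\}$, jointly Borel in $\theta\in[0,1)$ and $z$, such that*

$$\int_0^11\{c_\theta(z)=j\}\,d\theta=\mathbb E\big[K(j|\zeta_S)\,\big|\,\zeta_s=z\big], \tag{9}$$

$$\int_0^1\Lambda_d\big(\operatorname{law}c_\theta(\zeta_s)\big)\,d\theta\le\bar c+e(S). \tag{10}$$

*Proof.* See Appendix A. ∎

### B. Derivation of optimal cost

Our main result follows by applying Theorem 1 backward in time along the closed loop.

**Theorem 2.** *Assume (A1) and (A2). For every $d\ge1$,*

$$\liminf_{\epsilon\to0}J_\epsilon^*\ge J_{\rm FS}^*. \tag{11}$$

*For every $d\ge2$,*

$$\lim_{\epsilon\to0}J_\epsilon^*=J_{\rm FS}^*. \tag{12}$$

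*Proof.* Appendix B proves (11), and Appendix C proves the upper bound. ∎

The upper bound is constructive. Take a nearly optimal finite-state controller and nearly optimal cells in (5). While the controller is in state $j$, the memory is kept in $\Omega_j$ by a smoothed version of

$$v(z)=2\nabla\log\varphi_j(z),$$

where $\varphi_j$ is the principal eigenfunction of $\Omega_j$. The state control is constant on each cell. The transitions take a time of order $\epsilon$, and their cost vanishes in the limit.

### C. Number of states

The infimum in (7) allows arbitrarily many states. The price, however, prevents them from being useful. Let $\Delta=T(\sup f-\inf f)+\sup g-\inf g$.

**Theorem 3.** *Assume (A1). The value $J_{\rm FS}^*$ is unchanged if we admit only controllers whose number $N(t)$ of reachable states satisfies*

$$\log N(t)\le\frac{6\cdot2^{\,n-k}\,\Delta}{\beta\,(t-t_k)}\qquad\text{for }t_k<t<t_{k+1},\quad k=0,\dots,n. \tag{13}$$

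*Proof.* See Appendix E. ∎

This bound does not depend on the accuracy, the memory dimension or the state dimension. Although the posterior is infinite-dimensional and the memory is continuous, it is asymptotically optimal for $d\ge2$ to carry only a bounded number of symbols from one sample to the next.

## V. PRICE OF MEMORY

This section describes how $\Lambda_d$ depends on the distribution and on the dimension.

### A. Evaluation of the price

Let $p_1\ge\dots\ge p_N>0$ be a probability vector. Define

$$\mathcal H(p)=\sum_jp_j\log\frac1{p_j},\qquad G_d(p)=\sum_jp_j\,d\,(j^{1/d}-1).$$

The first is the Shannon entropy. The second is a normalized guessing moment in the sense of [14]. Let $\mu(a)$ be the value of $\lambda$ for the half-line $(a,\infty)$.

**Theorem 4.** *The following statements hold.*

*(i) For every $d\ge1$, $\ \frac17G_d(p)\le\Lambda_d(p)\le320\,(1+G_d(p))$.*

*(ii) For every $d\ge1$, $\ \Lambda_d(p)\ge\frac12\mathcal H(p)$.*

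*(iii) For $d\ge N$, $\ \Lambda_d(p)\le\frac12\mathcal H(p)+\sqrt{2\mathcal H(p)}+12$.*

*(iv) For $N=2$ and every $d\ge1$, $\ \Lambda_d(p)=\inf_a\{p_1\mu(a)+p_2\mu(-a)\}$. In particular, $\Lambda_d(\frac12,\frac12)=1$.*

*Proof.* See Appendix D. Part (iv) restates known Gaussian inequalities [15], [16]. ∎

### B. Comparison with information-theoretic costs

By (iv), a fair bit costs exactly $\beta$ per unit time, and extra memory dimensions do not help. By (i), they do help when there are many states. The price of $N$ equally likely states grows like $N^{1/d}$ for fixed $d$, but it is of order $\log N$ once $d\ge\log N$.

By (ii) and (iii), $\Lambda_d(p)/\mathcal H(p)$ tends to $1/2$ when $d\ge N$ and $\mathcal H(p)\to\infty$. Information penalties are usually postulated, as in [7]. Here an entropy penalty follows from the dynamics, with coefficient $\beta/2=2MD$. For a small memory, this penalty underestimates the true cost by an unbounded factor.

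## VI. LINEAR-QUADRATIC-GAUSSIAN PROBLEM WITH LONG DELAY

The LQG memory of [1] has no leak, and hence no relaxation time. This section shows that the same price governs it over a long delay.

### A. Problem formulation

A constant state $x\sim\mathcal N(0,\Sigma)$ is observed during $[1,2]$ and estimated at time $T$:

$$dy_t=1_{[1,2]}(t)\,Hx\,dt+d\nu_t,\qquad dz_t=v(t,z_t)\,dt+\kappa\,dy_t+\eta\,d\xi_t.$$

Here $\kappa\kappa^T+\eta\eta^T=I$, and $z_0\sim\gamma$ is independent of $x$ and of the noises. The objective function is

$$J_T[u,v]=\mathbb E\Big[|x-u(z_T)|^2+\frac{\beta}{\log T}\int_0^T|v_t|^2dt\Big],\qquad\beta>0.$$

Let $J_T^*$ be its infimum over Borel $u$ and Borel $v$ of at most linear growth. Let $Y=\kappa Hx+\nu'$, where $\nu'\sim\gamma$ is independent of $x$.

### B. Derivation of optimal cost

**Theorem 5.** *For $d\ge2$,*

$$\lim_{T\to\infty}J_T^*=\inf_c\Big\{\mathbb E\big|x-\mathbb E[x\,|\,c(Y)]\big|^2+\beta\,\Lambda_d\big(\operatorname{law}c(Y)\big)\Big\}, \tag{14}$$

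*where $c$ ranges over Borel maps with finitely many values. If $v$ is restricted to be affine in $z$, the limit is $\operatorname{tr}\Sigma$.*

*Proof.* See Appendix F. ∎

### C. Comparison with affine memory control

The Riccati approach of [1], [3] yields affine memory controls. At the present cost scale these retain nothing. In contrast, let $\varsigma$ be the largest variance of a principal component of $\mathbb E[x|Y]$, and store the sign of that component. By Theorem 4(iv), the limit (14) is at most $\operatorname{tr}\Sigma-2\varsigma/\pi+\beta$.

Quantization is known to outperform affine laws in other problems without perfect recall [17], [18]. Theorem 5 identifies the exact limit over all nonlinear laws in this one.

## VII. CONCLUSION

We determined the globally optimal cost of ML-POSC in the limit of a fast linear memory of dimension at least two, with sampled observations. The result connects three descriptions of limited memory. The continuous memory reduces to a finite-state controller, its cost becomes a spectral partition energy, and this energy becomes an entropy when the memory is large. Memory noise and cost enter the price through their product, and memory size enters through $\Lambda_d$.

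The result has limits. It concerns optimal values and nearly optimal controllers, and we prove neither a convergence rate nor convergence of exact minimizers. For $d=1$ we prove only the lower bound, because our transitions move cells around one another. Continuous observation is not treated. The finite-state problem is itself nonconvex, and we do not give an efficient algorithm for it.

## APPENDIX

### A. Proof of Theorem 1

Implied constants in this proof depend only on $N$ and $C$.

*Step 1: Forward dissipation.* Let $\varrho_s$ be the density of $\zeta_s$ with respect to $\gamma$, and set

$$D(s)=\int\varrho_s\log\varrho_s\,d\gamma,\qquad\mathcal I(s)=4\int|\nabla\sqrt{\varrho_s}|^2d\gamma.$$

Gross's logarithmic Sobolev inequality [19] states that $D\le\mathcal I/2$ for every density. The entropy identity for the FP equation gives

$$D'=-\mathcal I+\mathbb E[v\cdot\nabla\log\varrho_s]\le-\tfrac12\mathcal I+\tfrac12\mathbb E|v|^2. \tag{15}$$

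Integrating over $[0,S]$ yields $\int_0^SD\le\frac12\int_0^S\mathcal I\le3CS$. Hence $D(s_0)\le3C\sqrt S$ for some $s_0\in(0,\sqrt S]$. Integrating (15) from $s_0$ gives

$$\frac14\int_{s_0}^S\mathcal I\,ds\le S\bar c+\frac32C\sqrt S. \tag{16}$$

*Step 2: Backward dissipation.* Let $w_j(s,z)=\mathbb E[K(j|\zeta_S)\,|\,\zeta_s=z]$, defined through the transition kernel of (8). For $s<S$ it is smooth and solves the backward equation. Thus $dw_j(s,\zeta_s)=\sqrt2\,\nabla w_j\cdot dW_s$. Since $\sum_jw_j^2\le1$, the function $\mathcal G(s)=\mathbb E\sum_j|\nabla w_j(s,\zeta_s)|^2$ satisfies $\int_0^S\mathcal G\le\frac12$.

Together with (16), this gives a time $s\in(s_0,S)$ at which

$$\tfrac14\mathcal I(s)+\sqrt S\,\mathcal G(s)\le\bar c+O(S^{-1/2}). \tag{17}$$

We fix this time. In particular, $\mathcal G(s)=O(S^{-1/2})$.

*Step 3: Rounding.* Put $F_0=0$ and $F_j=w_1(s,\cdot)+\dots+w_j(s,\cdot)$. Define $c_\theta(z)=j$ when $F_{j-1}(z)\le\theta<F_j(z)$. This gives (9).

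The sets $\Omega_j=\{F_{j-1}<\theta<F_j\}$ are open and disjoint. With $\delta=S^{-1/8}$, define

$$\chi_j=\min\Big\{1,\ \big(\delta^{-1}\min(\theta-F_{j-1},\,F_j-\theta)-1\big)_+\Big\},\qquad\psi_j=\chi_j\sqrt{\varrho_s}.$$

The closed support of $\chi_j$ lies in $\Omega_j$, and $|\nabla\chi_j|^2\le N\delta^{-2}\sum_i|\nabla w_i|^2$ almost everywhere. Since the supports are disjoint, (17) gives

$$\sum_j\int|\nabla\psi_j|^2d\gamma\le\Big(\tfrac12\sqrt{\mathcal I(s)}+\delta^{-1}\sqrt{N\mathcal G(s)}\Big)^2\le\bar c+O(S^{-1/8}).$$

Let $q_j^\theta=\int\psi_j^2d\gamma$. After cutting off at infinity and mollifying, each nonzero $\psi_j$ is a test function for $\lambda(\Omega_j)$. Therefore $\Lambda_d(q^\theta)\le\bar c+O(S^{-1/8})$ for every $\theta$.

Let $p^\theta$ be the law of $c_\theta(\zeta_s)$. For fixed $z$, the values $\chi_j(z)^2$ and $1\{c_\theta(z)=j\}$ differ only for a set of $\theta$ of length at most $4\delta$. Hence $\int_0^1\|p^\theta-q^\theta\|_1d\theta\le4N\delta$. Since $\Lambda_d$ is bounded and uniformly continuous on $[0,1]^N$, (10) follows. ∎

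### B. Proof of Theorem 2: lower bound

We convert an arbitrary controller into a finite-state controller, one block at a time. Constants $C$ depend only on the problem data.

*Step 1: Preparation.* We may assume that $v$ is smooth and compactly supported. Indeed, choose such functions $v_j\to v$ almost everywhere, with a common linear growth bound, and keep $u$ fixed. By Girsanov's theorem, the relative entropy between the path laws is at most $(4\epsilon)^{-1}\mathbb E\int|v-v_j|^2dt$. This tends to zero because $z_t$ has a density. Pinsker's inequality and the uniformly bounded fourth moments of $z$ then give convergence of the costs.

We may also assume that $J_\epsilon[u,v]\le J_\epsilon^*+\epsilon$. Comparison with $v=0$ shows that $c(t)=\frac14\mathbb E|v_t|^2$ satisfies $\int_0^Tc\,dt\le C$. Comparison of the path law of $z$ with that of the stationary Ornstein-Uhlenbeck process gives

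$$\mathrm{KL}(\operatorname{law}z_t\,\|\,\gamma)\le\frac1{4\epsilon}\,\mathbb E\int_0^T\big|v_r+1_{\mathcal W}(r)\kappa h(x_r)\big|^2dr\le\frac C\epsilon. \tag{18}$$

Let $B=(\kappa y+\eta\xi)/\sqrt2$, so that $dz=\epsilon^{-1}(v-z)dt+\sqrt{2/\epsilon}\,dB$. Let $P$ be the true law. Let $Q$ be the equivalent law under which $B$ is a Wiener process independent of $(x_0,z_0,\omega)$. Write $\mathcal F_t$ for the filtration generated by $x_0,z_0,\omega,B$.

Under $Q$, the whole path of $z$ is independent of $(x_0,\omega)$. In this proof we put

$$Y_k=\sqrt{2/\epsilon}\,(B_{t_k+\epsilon}-B_{t_k}),$$

which under $Q$ has law $\mathcal N(0,2I)$ and is independent of $\mathcal F_{t_k}$. The likelihood ratio of a sample (6) is

$$L(x,Y)=\exp\big(\tfrac12Y\cdot\kappa h(x)-\tfrac14|\kappa h(x)|^2\big).$$

In the $k$th window, $\mathbb E|x_t-x_{t_k}|^2\le C\epsilon$. Girsanov's theorem and Pinsker's inequality therefore give

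$$\Big\|P-\prod_{k=1}^nL(x_{t_k},Y_k)\,Q\Big\|_{\rm TV}\le C\sqrt\epsilon. \tag{19}$$

*Step 2: Discretization.* For each stage $[t_k,t_{k+1})$, $0\le k\le n$, fix a precision $\rho_k\in(0,\frac14)$. Make the following choices, independently of $\epsilon$ and of the controller.

* Divide the stage into equal blocks of length at most $\rho_k$.
* Choose a finite $\rho_k$-net of $U$.
* If $k<n$, choose a finite partition of $\mathbb R^d$ into sets of positive measure. Let $\hat Y_{k+1}$ be the set containing $Y_{k+1}$, and let $\hat L_{k+1}(x,\hat Y_{k+1})=\mathbb E_Q[L(x,Y_{k+1})|\hat Y_{k+1}]$. Since $h$ is bounded, we can require that $\sup_x\mathbb E_Q|L-\hat L_{k+1}|\le\rho_k$.

Number all blocks as $[s_i,s_{i+1})$, $0\le i<\ell$. For block $i$ in stage $k=k(i)$, put $r_i=\rho_k\delta_i$. Draw $\tau_i$ uniformly from $[s_i+2r_i,s_{i+1})$, independently of everything else. We call $[\tau_i-r_i,\tau_i]$ the *probe* of block $i$. For small $\epsilon$, no probe meets $\mathcal W$.

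Let $a_i$ be a net point nearest to $u(\tau_i,z_{\tau_i})$, with ties broken by a fixed rule. Let $\hat x$ solve (1) with the control $a_i$ on block $i$, using the same $x_0$ and $\omega$. This is well defined under $Q$, because the $a_i$ are independent of $(x_0,\omega)$. For fixed $\tau$, the variable $\hat x_{t_k}$ is $\mathcal F_{t_k}$-measurable.

Write $\bar\rho_k=\max_{l<k}\rho_l$ and $\bar\rho_0=0$. We claim that

$$\mathbb E_\tau\mathbb E_Q\sup_{t\le t_k}|\hat x_t-x_t|^2\le C\bar\rho_k,\qquad k\le n+1. \tag{20}$$

Given the paths $(x,z)$, the integrals

$$\int_{s_i}^{s_{i+1}}\big[b(t,x_t,a_i)-b(t,x_t,u_t)\big]dt$$

are independent and bounded by $C\delta_i$. Their conditional means are bounded by $C\delta_i(\rho_{k(i)}+\mathrm{osc}_i)$. Here $\mathrm{osc}_i$ is the oscillation of $x$ on the block, and $\mathbb E_Q\,\mathrm{osc}_i^2\le C\delta_i$. By Doob's inequality, the largest partial sum up to $t_k$ has mean square at most $C\bar\rho_k$. Gronwall's inequality now gives (20). The same argument with $f$ in place of $b$ shows that the two values of $\int f\,dt+g$ differ by at most $C\bar\rho_{n+1}$ in mean square.

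Define $\hat P=\prod_k\hat L_k(\hat x_{t_k},\hat Y_k)\,Q$. Let $e_k$ be the total variation distance between $P$ and $\hat P$ on $\mathcal F_{t_{k+1}}$. The $l$th likelihood factor has conditional mean one and bounded conditional second moment given $\mathcal F_{t_l}$. Only factors with $l\le k$ appear on $\mathcal F_{t_{k+1}}$. Moreover, for fixed $x,x'$,

$$\mathbb E_Q|L(x,Y_l)-\hat L_l(x',\hat Y_l)|\le C|x-x'|+\rho_{l-1}.$$

Replacing the factors one at a time and using (19) and (20), we obtain

$$\mathbb E_\tau e_k\le C\big(\sqrt\epsilon+\sqrt{\bar\rho_k}\big). \tag{21}$$

Let $\hat J_\ell$ be the $\hat P$-expectation of $\int f\,dt+g$ along $(\hat x,a)$. The preceding estimates give

$$\mathbb E_\tau\hat J_\ell\le\mathbb E_P\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]+C\big(\sqrt\epsilon+\sqrt{\bar\rho_{n+1}}\big). \tag{22}$$

*Step 3: Policy trees.* Fix $\tau$. Define the input after block $i$ by $o_i=\hat Y_k$ if $s_{i+1}=t_k$ for some $k\le n$, and let $o_i$ be constant otherwise.

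We use policy trees [4] as controller states. A tree for the last block is a net point. A tree for an earlier block $i$ consists of a net point, its root action, and one tree for block $i+1$ for each value of $o_i$. Let $\mathcal M_i$ be the finite set of trees for block $i$. Its size depends only on $\rho_{k(i)},\dots,\rho_n$.

A *hybrid at block $i$* is specified by a time $\tau_i'$ in probe $i$ and a map $c_i:\mathbb R^d\to\mathcal M_i$. It uses the actions $a_j$ for $j<i$. It then sets $m_i=c_i(z_{\tau_i'})$ and follows this tree, which determines the later states and actions from the inputs.

Evaluate a hybrid under $\prod_k\hat L_k\,Q$, where the likelihoods are computed along the state driven by its own actions. Its cost is

$$\hat J_i=\mathbb E\Big[\int_0^Tf\,dt+g\Big]+\beta\sum_{j\ge i}\delta_j\Lambda_d(\operatorname{law}m_j). \tag{23}$$

We can integrate out $(x_0,\omega)$, which is $Q$-independent of the actions, inputs and controller states. Consequently, the first term of (23) and each vector $\operatorname{law}m_j$ are linear functions of the joint $Q$-law of these finite variables.

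A hybrid at block $0$ is a finite-state controller with an independent random initial state. Hence $\hat J_0\ge J_{\rm FS}^*$.

*Step 4: Backward replacement.* Suppose that the hybrid at block $i+1$ has been chosen. Define a kernel $K(\cdot|z)$ on $\mathcal M_i$ as follows. The root action is the net point assigned to $u(\tau_i,z)$. For each input value $o$, the corresponding subtree is drawn independently from the $Q$-law of $c_{i+1}(z_{\tau_{i+1}'})$ given $z_{\tau_i}=z$ and $o_i=o$. For $i=\ell-1$ there are no subtrees.

Under $Q$, the input $o_i$ is independent of $\mathcal F_{\tau_i}$. The pair $(o_i,z_{\tau_{i+1}'})$ depends on $\mathcal F_{\tau_i}$ only through $z_{\tau_i}$. The later inputs are independent of $\mathcal F_{\tau_{i+1}'}$. Therefore, drawing $m_i\sim K(\cdot|z_{\tau_i})$ reproduces the joint $Q$-law of all actions, all inputs and $m_{i+1},m_{i+2},\dots$.

Apply Theorem 1 to this kernel on probe $i$, under $P$, with

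$$S=\frac{r_i}\epsilon,\qquad\bar c=\bar c_i:=\frac1{r_i}\int_{\tau_i-r_i}^{\tau_i}c(t)\,dt.$$

By (18), its hypotheses hold with the constant $C/r_i$. We obtain a time $\tau_i'$ in the probe and maps $c_\theta$.

On the probe, $z$ has the same transition kernel under $P$ and $Q$. All earlier actions and inputs are determined before the probe begins. By (9), the choice $m_i=c_\theta(z_{\tau_i'})$ with uniform $\theta$ thus reproduces the same joint $Q$-law. Linearity and the concavity of $\Lambda_d$ show that the $\theta$-average of (23), without its term $j=i$, is at most $\hat J_{i+1}$.

It remains to bound the term $j=i$. Put $k=k(i)$. The likelihood factors after stage $k$ integrate to one, and the others involve only actions taken before block $i$. So $\operatorname{law}m_i$ is the $\hat P$-law of $c_\theta(z_{\tau_i'})$, which is within $e_k$ of its $P$-law.

Let $\varpi_k$ be a concave nondecreasing modulus of continuity of $\Lambda_d$, valid for distributions on each $\mathcal M_i$ of stage $k$. It depends only on $d$ and $\rho_k,\dots,\rho_n$. By (10), some $\theta$ gives a hybrid at block $i$ with

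$$\hat J_i\le\hat J_{i+1}+\beta\delta_i\big(\bar c_i+\varpi_k(e_k)\big)+o(1). \tag{24}$$

For fixed precisions, the last term tends to zero as $\epsilon\to0$, uniformly in $\tau$.

*Step 5: Limits.* Sum (24) over $i$, use $\hat J_0\ge J_{\rm FS}^*$, and average over $\tau$. Fubini's theorem gives

$$\delta_i\,\mathbb E_\tau\bar c_i\le\frac1{1-2\rho_{k(i)}}\int_{s_i}^{s_{i+1}}c(t)\,dt.$$

With (21), (22) and Jensen's inequality, we obtain

$$J_{\rm FS}^*\le\liminf_{\epsilon\to0}J_\epsilon^*+C\sqrt{\bar\rho_{n+1}}+\beta T\sum_{k=1}^n\varpi_k\big(C\sqrt{\bar\rho_k}\big).$$

The modulus $\varpi_k$ does not depend on $\rho_0,\dots,\rho_{k-1}$, whereas $\bar\rho_k$ depends only on them. Letting $\rho_0,\rho_1,\dots,\rho_n$ tend to zero in this order proves (11). ∎

### C. Proof of Theorem 2: upper bound

We first construct two operations for (8): holding a state and changing it.

**Lemma 1 (holding).** *Let $\Omega_1,\dots,\Omega_N$ be bounded smooth connected domains with disjoint closures. Let $O_j$ be an open ball with closure in $\Omega_j$, and put $\bar\lambda=1+\max_j\lambda(\Omega_j)$. For all large $S$ there is a bounded smooth control $v(z)$ such that:*

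*(a) From any initial point, $\frac14\mathbb E\int_0^S|v|^2ds\le2\bar\lambda S$.*

*(b) From any point of $O_j$, the process leaves $\Omega_j$ by time $S$ with probability at most $C'e^{-S}$, and $\frac14\mathbb E\int_0^S|v|^2ds\le\lambda(\Omega_j)S+C'$. The constant $C'$ does not depend on $S$.*

*Proof.* We smooth the classical ground-state transformation [11], [12]. Let $\varphi_j$ be the positive principal eigenfunction of $\Omega_j$, with maximum one and extended by zero. Put $a=e^{-\bar\lambda S}$. Choose a smooth convex function $\Phi$ with $\Phi(r)=a$ for $r\le a/2$ and $\Phi(r)=r$ for $r\ge2a$. Then $0\le\Phi'\le1$ and $\Phi(r)\ge r$.

The function $\psi=\Phi(\sum_j\varphi_j)$ is smooth and takes values in $[a,1]$. By convexity of $\Phi$,

$$V:=-\frac{\mathcal A\psi}{\psi}\le\sum_j\lambda(\Omega_j)1_{\Omega_j}.$$

Take $v=2\nabla\log\psi$. The generator $\mathcal L=\mathcal A+v\cdot\nabla$ satisfies

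$$\mathcal L\log\psi=\tfrac14|v|^2-V,\qquad\mathcal L(1/\psi)=V/\psi.$$

The first identity gives

$$\frac14\mathbb E\int_0^S|v|^2ds\le\mathbb E\int_0^SV(\zeta_s)\,ds+\log\frac1{\psi(\zeta_0)}, \tag{25}$$

which proves (a).

By the second identity, $e^{-(\bar\lambda-1)s}/\psi(\zeta_s)$ is a supermartingale. Since $\psi=a$ on $\partial\Omega_j$, the exit probability is at most $e^{-S}/\psi(\zeta_0)$. On $O_j$ we have $\psi\ge\inf_{O_j}\varphi_j>0$. Together with (25), this proves (b). ∎

**Lemma 2 (writing).** *Let $d\ge2$ and $\rho>0$. Let $A_1,\dots,A_N$ be disjoint compact sets, and let $O_1,\dots,O_N$ be nonempty open sets, which may overlap. There is a bounded control, of arbitrarily short duration, that takes (8) from every point of $A_j$ into $O_j$ with probability at least $1-\rho$, for all $j$.*

*Proof.* Choose disjoint bounded open neighborhoods $A_j'$ of the $A_j$. First apply $v=0$ for a short time. From $A_j$, the process then lies in $A_j'$ with probability at least $1-\rho/3$, and its density is bounded uniformly in the initial point. Hence finitely many disjoint closed cubes in $A_j'$ contain it with probability at least $1-2\rho/3$.

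There is a smooth compactly supported vector field $X(s,z)$ whose time-one flow maps each cube into its target $O_j$. To construct it, move the centers of the cubes one at a time to distinct new points in their targets. This is possible because the complement of a finite set is connected for $d\ge2$. Precede this flow by one that contracts each cube sufficiently toward its center.

Now apply $v(s,z)=R\,X(Rs,z)$ for the time $1/R$. In the time $Rs$, the leak is of order $1/R$ and the noise is of order $R^{-1/2}$. By Gronwall's inequality, the endpoint converges in probability to that of the flow as $R\to\infty$, uniformly on the cubes. Take $R$ large. ∎

Fix a finite-state controller. For each block $i$, fix cells $\Omega_{ij}$ and balls $O_{ij}$ as in Lemma 1, indexed by the states $j$. Fix $\rho>0$. We schedule the following operations. Each lasts a time of order $\epsilon$ and uses a control bounded independently of $\epsilon$.

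* At time $0$, use Lemma 2 to take a ball of $\gamma$-measure at least $1-\rho$ into $O_{0,m_0}$.
* At a later grid time $s_i$ that is not a sampling time, take each $\overline{\Omega}_{i-1,j}$ into $O_{i,\phi_i(j)}$.
* At a sampling time $s_i=t_k$, use the three operations below.

By inner regularity, there are compact sets $A_{jj'}\subset\{Y:\phi_i(j,Y)=j'\}$ such that the finite-state controller has $Y_k\in A_{m_{i-1}m_i}$ with probability at least $1-\rho$. Choose $r>0$ small and points $z^j$ far apart, so that the closed $2r$-neighborhoods $\tilde A_{jj'}$ of the sets $z^j+A_{jj'}$ are all disjoint.

1. Just before $t_k$, take $\overline\Omega_{i-1,j}$ into the ball of radius $r$ about $z^j$.
2. During the window, cancel the leak by $v=z\,1\{|z|\le R'\}$. For large $R'$, the memory stays in this ball with conditional probability at least $1-\rho$. In that case,
$$z_{t_k+\epsilon}-z_{t_k}=Y_k^\epsilon:=\frac1\epsilon\int_{t_k}^{t_k+\epsilon}\kappa h(x_t)\,dt+\sqrt2\,\nu_k,$$
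where $\nu_k$ is the normalized increment of $\kappa\nu+\eta\xi$ over the window.
3. After the window, take each $\tilde A_{jj'}$ into $O_{ij'}$.

During the rest of block $i$, use Lemma 1 and set $u(t,z)=\pi_i(j)$ on $\Omega_{ij}$. Elsewhere, let $u$ be a fixed element of $U$.

Run the finite-state controller with the same $x_0$, $\omega$ and $\nu_k$. Say that a *failure* occurs if an operation misses its target, if the memory leaves the set in which it should stay, if $Y_k\notin A_{m_{i-1}m_i}$, or if $|Y_k^\epsilon-Y_k|>r$. Until the first failure, the memory starts each holding period in $O_{i,m_i}$. The two state controls then differ only during a total time $O(\epsilon)$.

By Gronwall's inequality, the difference of the two states, stopped at the first failure, tends to zero in mean square, uniformly in time. Hence the probability that the first failure is $|Y_k^\epsilon-Y_k|>r$ tends to zero. The total failure probability is at most $C''\rho+o(1)$, where $C''$ depends only on the number of blocks.

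The scheduled operations cost $O(\epsilon)$. For the holding periods, use Lemma 1(b) if no failure has occurred and Lemma 1(a) otherwise. Since $dt=\epsilon\,ds$ and $f,g$ are bounded,

$$\limsup_{\epsilon\to0}J_\epsilon^*\le\mathbb E\Big[\int_0^Tf\,dt+g\Big]+\beta\sum_{i,j}\delta_i\,\mathbb P(m_i=j)\,\lambda(\Omega_{ij})+O(\rho).$$

The right-hand side refers to the finite-state controller, and the implied constant does not depend on $\rho$. Let $\rho\to0$, and then optimize over the cells and the controller. ∎

### D. Proof of Theorem 4

*Part (ii).* Let $\psi\in C_c^\infty(\Omega)$ have unit norm in $L^2(\gamma)$. Jensen's inequality and Gross's inequality give

$$\log\frac1{\gamma(\Omega)}\le\int\psi^2\log\psi^2d\gamma\le2\int|\nabla\psi|^2d\gamma.$$

Disjoint cells therefore satisfy the Kraft inequality

$$\sum_je^{-2\lambda(\Omega_j)}\le1. \tag{26}$$

Gibbs' inequality now gives (ii).

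*Part (i), lower bound.* Let $\lambda_{(j)}$ be the $j$th smallest eigenvalue among the cells. Put $\alpha_j=d(j^{1/d}-1)$. By (26), $\lambda_{(j)}\ge\frac12\log j$.

By the min-max principle, $-\mathcal A$ has at least $j$ eigenvalues on $\mathbb R^d$ not exceeding $\lambda_{(j)}$. Its eigenfunctions are the Hermite polynomials, with eigenvalue equal to the degree. Hence

$$j\le\binom{d+\lfloor\lambda_{(j)}\rfloor}{d}\le\big(e(1+\lambda_{(j)}/d)\big)^d.$$

If $j^{1/d}\ge e^2$, this gives $\lambda_{(j)}\ge(e^{-1}-e^{-2})\,d\,j^{1/d}\ge\alpha_j/7$. Otherwise, $\alpha_j\le\frac12(e^2-1)\log j\le7\lambda_{(j)}$. The rearrangement inequality completes the bound.

*Test cells.* The value of $\lambda$ on a product set is at most the sum of its values on the factors. A half-line with endpoint zero has value $1$, with eigenfunction $|z|$. The substitution $\psi=e^{z^2/4}\chi$ turns the one-dimensional form into $\int(\chi'^2+(z^2/4-1/2)\chi^2)\,dz$. Therefore

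$$\lambda((a,a'))\le\frac{\pi^2}{(a'-a)^2}+\frac{a'^2}4,\qquad0\le a<a'. \tag{27}$$

*Part (i), upper bound.* By (27), the interval $(\sqrt{i-1},\sqrt i)$ has value at most $40i$. List all products of $d$ such intervals in increasing order of their largest index. These boxes are disjoint and lie in $\{z_1>0\}$. The $j$th has value at most $40d\lceil j^{1/d}\rceil\le80(\alpha_j+d)$.

Next take a binary prefix code whose $j$th word has length $2\lfloor\log_2j\rfloor+1$ [20]. If $2\lfloor\log_2j\rfloor+2\le d$, let $\Omega_j$ be the set on which $z_1<0$ and the signs of $z_2,z_3,\dots$ begin with that word. Since $\alpha_j\ge\log j$, its value is at most $3\alpha_j+2$.

For every other $j$ we have $d\le3\alpha_j+2$, and we let $\Omega_j$ be the $j$th box. All these cells are disjoint, and $\lambda(\Omega_j)\le320(1+\alpha_j)$.

*Part (iii).* Put $l_j=\log(1/p_j)$ and $a_j=1+\sqrt{2l_j}$. The cells

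$$\Omega_j=\{z_j>a_j,\ \ z_i<a_i\text{ for all }i\le N,\ i\ne j\}$$

are disjoint. The test function $\min\{1,(a_i-z)_+\}$ gives $\lambda((-\infty,a_i))\le e^{-(a_i-1)^2/2}=p_i$. Using (27) on $(a_j,a_j+1)$, we obtain

$$\lambda(\Omega_j)\le\pi^2+\tfrac14(a_j+1)^2+\sum_ip_i\le\tfrac12l_j+\sqrt{2l_j}+12.$$

Average with the weights $p_j$ and apply Jensen's inequality.

*Part (iv).* Ehrhard's inequality [15] states that half-spaces minimize $\lambda$ among open sets of given Gaussian measure. Choose $a$ with $\gamma(\Omega_1)=\gamma(\{z_1>a\})$. Then $\lambda(\Omega_1)\ge\mu(a)$ and $\lambda(\Omega_2)\ge\mu(-a)$, with equality for complementary half-spaces.

The Gaussian Friedland-Hayman inequality of Beckner, Kenig and Pipher states that $\mu(a)+\mu(-a)\ge2\mu(0)=2$; see [16, Ch. 12]. This gives the value for a fair bit. ∎

### E. Proof of Theorem 3

The case $\Delta=0$ is trivial. Otherwise, subtract constants so that $\int f\,dt+g$ takes values in $[0,\Delta]$. A controller with one state pays no price, so $J_{\rm FS}^*\le\Delta$.

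Take $0<\rho\le\Delta$. Choose a controller and cells $\Omega_{ij}$ such that

$$\mathbb E\Big[\int_0^Tf\,dt+g+\beta\sum_i\delta_i\lambda(\Omega_{i,m_i})\Big]\le J_{\rm FS}^*+\rho\le2\Delta. \tag{28}$$

A state $j$ entered at $t_k$ determines all states until $t_{k+1}$. Let $R_k(j)$ be the charge $\beta\sum\delta_i\lambda(\Omega_{i,m_i})$ along this trajectory. By (28), some state $j_k$ has $R_k(j_k)\le2\Delta$.

Put $\bar R_k=3\cdot2^{n-k}\Delta$, so that $\bar R_k=3\Delta+\sum_{l>k}\bar R_l$. For $k=n,\dots,1$ in turn, redirect to $j_k$ every transition at $t_k$ that leads to a state with $R_k(j)>\bar R_k$.

On a redirected path, the old charge from $t_k$ onward exceeded $\bar R_k$. The new charge is at most $2\Delta+\sum_{l>k}\bar R_l$, and $\int f\,dt+g$ increases by at most $\Delta$. Hence (28) is preserved. Afterwards, every state reachable at $t_k$ satisfies $R_k(j)\le\bar R_k$.

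Suppose that $N$ states are reachable at a time $t\in(t_k,t_{k+1})$. For $k=0$ we have $N=1$. For $k\ge1$, choose a reachable predecessor at $t_k$ for each state. The updates are deterministic, so these $N$ trajectories occupy distinct states throughout $[t_k,t]$. By (26) and Jensen's inequality, their average eigenvalue is at least $\frac12\log N$ at each time. Therefore $\frac\beta2(t-t_k)\log N\le\bar R_k$, which is (13). ∎

### F. Proof of Theorem 5

Set $1+t=3e^{2s}$ and $\zeta_s=z_t/\sqrt{1+t}$. Outside $[1,2]$, Itô's formula shows that $\zeta$ solves (8) with the control $\tilde v=2\sqrt{1+t}\,v$. The interval $[2,T]$ becomes $[0,S]$ with $S=\frac12\log\frac{1+T}3$, and

$$\frac1{4S}\,\mathbb E\int_0^S|\tilde v|^2ds=\frac1{2S}\,\mathbb E\int_2^T|v|^2dt,\qquad\frac{2S}{\log T}\to1. \tag{29}$$

The choice $u=0$, $v=0$ costs $\operatorname{tr}\Sigma$. For the lower bounds we may therefore assume that $\mathbb E\int_0^T|v|^2dt\le CS$.

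*Lower bound in (14).* As in Appendix B, we may take $v$ smooth and compactly supported. Girsanov's theorem on $[0,2]$ gives $\mathrm{KL}(\operatorname{law}\zeta_0\|\gamma)\le CS$.

Fix $\rho>0$. Projecting the estimate onto the ball of radius $R$ increases the error by at most $4\mathbb E[|x|^21\{|x|>R\}]$. Rounding it to a fine net adds an arbitrarily small error. Thus, at a cost of $\rho$, the estimate takes values in a finite set $\{u_1,\dots,u_N\}$ that does not depend on $T$.

Apply Theorem 1 to the index of the estimate. Given $\zeta_s$, the later memory is independent of $x$. By (9), (10) and (29), some label $m=c_\theta(\zeta_s)$ satisfies

$$\mathbb E|x-u_m|^2+\beta\Lambda_d(\operatorname{law}m)\le J_T[u,v]+\rho+o(1). \tag{30}$$

The label is a function of $z_0$ and the path of $\kappa y+\eta\xi$. The increment of this path over $[1,2]$ is a copy of $Y$. Its bridge on $[1,2]$, its other increments and $z_0$ are jointly independent of $(x,Y)$. By concavity of $\Lambda_d$, we can fix these variables without increasing the left-hand side of (30). Then $m$ is a function of $Y$, and the lower bound follows.

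*Upper bound in (14).* Fix a map $c$, cells $\Omega_j$ and balls $O_j$ as in Lemma 1, and $\rho>0$. Choose compact sets $A_j\subset c^{-1}(j)$ whose union contains $Y$ with probability at least $1-\rho$. Choose $r>0$ so that their closed $r$-neighborhoods are disjoint.

Use Lemma 2 just before time $1$ to bring the memory within $r$ of the origin, and set $v=0$ on $[1,2]$. Then $z_2=z_1+Y$. In the coordinates $(s,\zeta)$, use Lemma 2 to take the rescaled neighborhood of $A_j$ into $O_j$, and use Lemma 1 until time $S$. Let the estimate be $\mathbb E[x|c(Y)=j]$ on $\Omega_j$, and zero elsewhere.

The failure probability is $O(\rho)+o(1)$, and the estimate is bounded. The writing operations contribute $O(1/\log T)$ to $J_T$. By Lemma 1 and (29), the holding period contributes at most

$$\beta\sum_j\mathbb P(c(Y)=j)\lambda(\Omega_j)+O(\rho)+o(1).$$

Let $T\to\infty$ and $\rho\to0$, and optimize over the cells and $c$.

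*Affine controls.* In this case $(x,\zeta_s)$ is Gaussian. For $s\ge0$, the matrices $V=\operatorname{Cov}(\zeta_s)$ and $V_c=\operatorname{Cov}(\zeta_s|x)$ solve the same Lyapunov equation, with source $2I$. The mutual information $\iota=\frac12\log(\det V/\det V_c)$ therefore satisfies

$$\iota'=-\operatorname{tr}(V_c^{-1}-V^{-1})\le-\frac{\operatorname{tr}(V^{1/2}V_c^{-1}V^{1/2}-I)}{\operatorname{tr}V}\le-\frac{2\iota}{\operatorname{tr}V}.$$

Moreover, $\mathbb E|\zeta_0|^2\le CS$ and

$$\frac d{ds}\mathbb E|\zeta_s|^2\le-\mathbb E|\zeta_s|^2+\mathbb E|\tilde v|^2+2d.$$

Hence $\int_0^S\operatorname{tr}V\,ds\le CS$, and the Cauchy-Schwarz inequality gives $\int_0^Sds/\operatorname{tr}V\ge S/C$.

The initial value $\iota(0)$ is at most the mutual information of $x$ and $Y$, which is finite. Thus $\iota(S)\le Ce^{-2S/C}\to0$. For Gaussian variables this implies that the least mean square error tends to $\operatorname{tr}\Sigma$. ∎

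## REFERENCES

[1] T. Tottori and T. J. Kobayashi, "Memory-limited partially observable stochastic control and its mean-field control approach," arXiv:2203.10682, 2022.

[2] T. Tottori and T. J. Kobayashi, "Pontryagin's minimum principle and forward-backward sweep method for the system of HJB-FP equations in memory-limited partially observable stochastic control," arXiv:2210.13040, 2022.

[3] T. Tottori and T. J. Kobayashi, "Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making," arXiv:2409.14003, 2024.

[4] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra, "Planning and acting in partially observable stochastic domains," *Artificial Intelligence*, vol. 101, 1998.

[5] P. Poupart and C. Boutilier, "Bounded finite state controllers," *Advances in Neural Information Processing Systems*, vol. 16, 2003.

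[6] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[7] R. Fox and N. Tishby, "Minimum-information LQG control, Part II: Retentive controllers," arXiv:1606.01947, 2016.

[8] Z. P. Kilpatrick, B. Ermentrout, and B. Doiron, "Optimizing working memory with heterogeneity of recurrent cortical excitation," arXiv:1310.3754, 2013.

[9] M. Gopalkrishnan, "A cost/speed/reliability tradeoff to erasing," arXiv:1410.1710, 2014.

[10] D. Chiuchiù, M. López-Suárez, I. Neri, M. C. Diamantini, and L. Gammaitoni, "Cost of remembering a bit of information," arXiv:1703.05544, 2017.

[11] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

[12] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, 1978.

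[13] L. A. Caffarelli and F. H. Lin, "An optimal partition problem for eigenvalues," *J. Sci. Comput.*, vol. 31, 2007.

[14] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[15] A. Ehrhard, "Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes," *Ann. Sci. École Norm. Sup.*, vol. 17, 1984.

[16] L. Caffarelli and S. Salsa, *A Geometric Approach to Free Boundary Problems*. American Mathematical Society, 2005.

[17] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[18] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999.

[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[20] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
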